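# Convergence of the empirical two-sample $U$-statistics beyond Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We index the empirical two-sample $U$-statistic of a $\beta$-mixing sequence by a class of sets or bounded functions instead of half-lines. For kernels with bounded conditional densities, it converges to a Gaussian process as soon as the $L^1$ bracketing entropy of the class is $o(\varepsilon^{-2})$ and $\sum_k\sqrt{\beta(k)/k}<\infty$. The class need not be Donsker, and neither condition can be weakened. We then show that convergence holds in $q$-variation exactly for $q>4/3$, and over $\alpha$-Hölder balls in $\mathbb R^d$ exactly for $\alpha>d/4$.

## 1. Introduction and main results

This paper is concerned with the empirical measure of the values $g(X_i,X_j)$, $1\le i\le [nt]<j\le n$. Here $(X_i)_{i\in\mathbb Z}$ is a strictly stationary sequence in a Polish space $\mathbb X$ and $g\colon\mathbb X^2\to\mathbb R^d$ is a Borel kernel. This measure compares the observations before and after a candidate change-point, and for $g(x,y)=x-y$ it underlies the Wilcoxon and Hodges–Lehmann tests. Given a class $\mathcal F$ of Borel functions from $\mathbb R^d$ to $[0,1]$, we study
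$$
e_n(f,t):=\frac1{n^{3/2}}\sum_{i=1}^{[nt]}\sum_{j=[nt]+1}^n\Big(f(g(X_i,X_j))-\mathbb E f(g(X_i,X_j))\Big),\qquad f\in\mathcal F,\ 0\le t\le1 .
$$
We also study the process $e'_n$ in which the expectations are replaced by $\binom n2^{-1}\sum_{1\le i'<j'\le n}f(g(X_{i'},X_{j'}))$.

Dehling, Fried, García and Wendler [6] treated a single function $f$. Dehling, Giraudo and Sharipov [7] obtained a Gaussian limit for the indicators of the half-lines $(-\infty,s]$, $|s|\le R$. Their mixing conditions include $\sum_kk\beta(k)<\infty$, and they assume that $g(x,X_1)$ and $g(X_1,x)$ have densities bounded uniformly in $x$. For one-sample $U$-statistics of $\beta$-mixing data, Arcones and Yu [2] considered Vapnik–Chervonenkis classes, and Giraudo [13, 14] proved invariance principles for a single kernel. For independent data, entropy conditions for $U$-processes are due to Nolan and Pollard [17], Arcones and Giné [1] and, with two samples, Neumeyer [16].

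When $g(x,y)=x$, the process $e_n(\cdot,1/2)$ is a multiple of the ordinary empirical process. A condition on $\mathcal F$ that works for all kernels must therefore imply the Donsker property. For sets with $L^1$ bracketing entropy of order $\varepsilon^{-\rho}$, Ossiander's theorem [18] requires $\rho<1$, and $\rho=1$ is not enough [9]. The versions for mixing data, by Doukhan, Massart and Rio [8] and by Dedecker, Kroll, Merlevède and Wendler [4], stay within this range.

The density assumption of [7] excludes the kernel $g(x,y)=x$. Frees [11] and Giné and Mason [12] showed that assumptions of this kind make the linear part of a $U$-statistic so smooth that densities can be estimated at rate $\sqrt n$. This leads to our question: *under the density assumption, how large may the index class be?* We prove that the critical entropy exponent doubles from $1$ to $2$, and we find the exact mixing rate under which this holds.

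We use the mixing coefficients
$$
\beta(k):=\frac12\sup\sum_{a,b}\big|\mathbb P(A_a\cap B_b)-\mathbb P(A_a)\mathbb P(B_b)\big|,
$$
where the supremum is over finite partitions $(A_a)$ in $\sigma(X_i,i\le0)$ and $(B_b)$ in $\sigma(X_i,i\ge k)$. We write $\mu$ for the law of $X_1$ and $\theta$ for the image of $\mu\otimes\mu$ under $g$. Every class $\mathcal F$ is assumed to have a countable subclass such that each $f\in\mathcal F$ is a pointwise limit of a sequence from it. Convergence in distribution in $\ell^\infty$ is understood as in [21].

### 1.1. Convergence of the two-sample $U$-statistic in $\ell^\infty(\mathcal F\times[0,1])$

For a measure $\lambda$ on $\mathbb R^d$, let $N(\varepsilon)$ be the least number of brackets $\{f:l\le f\le l'\}$ with $\lambda(l'-l)\le\varepsilon$ that cover $\mathcal F$. Put
$$
h_{1,f}(x):=\mathbb Ef(g(x,X_1))-\theta(f),\qquad h_{2,f}(x):=\mathbb Ef(g(X_1,x))-\theta(f).
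$$

**Theorem 1.1.** *Assume the following three conditions.*

- **(H.1)** *There is a finite measure $\lambda$ on $\mathbb R^d$ such that $\mathbb P\{g(x,X_1)\in A\}\le\lambda(A)$ and $\mathbb P\{g(X_1,x)\in A\}\le\lambda(A)$ for all $x\in\mathbb X$ and all Borel sets $A$.*
- **(H.2)** *$\varepsilon^2\log N(\varepsilon)\to0$ as $\varepsilon\to0$.*
- **(H.3)** *$\sum_{k\ge1}\sqrt{\beta(k)/k}<\infty$.*

*Then $e_n\to W$ and $e_n'\to W'$ in distribution in $\ell^\infty(\mathcal F\times[0,1])$, where*
$$
\begin{aligned}
W(f,t)&=\big\langle f,\,(1-t)B_1(t)+t(B_2(1)-B_2(t))\big\rangle,\\
W'(f,t)&=W(f,t)-2t(1-t)\int_0^1\big\langle f,\,B_1(s)+B_2(1)-B_2(s)\big\rangle\,ds .
\end{aligned}
$$
*Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\lambda)$, and $(B_1,B_2)$ is a Brownian motion in $L^2(\lambda)^2$ with*
$$
\operatorname{Cov}\big(\langle f,B_a(t)\rangle,\langle f',B_b(t')\rangle\big)=\min(t,t')\sum_{k\in\mathbb Z}\operatorname{Cov}\big(h_{a,f}(X_0),h_{b,f'}(X_k)\big).
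$$

*Remark 1.2.* Suppose that $g(x,X_1)$ and $g(X_1,x)$ have Lebesgue densities bounded by $M$ for all $x$, and that the members of $\mathcal F$ vanish outside $K=(-R,R]^d$. Replacing all values of $g$ outside $K$ by one point $s_0\notin K$ changes neither $e_n$ nor $e_n'$. It gives (H.1) with $\lambda=M\,\mathrm{Leb}|_K+\delta_{s_0}$.

For the half-lines of [7], one uses the two points $\pm(R+1)$ instead. Then $N(\varepsilon)=O(1/\varepsilon)$. Since $\sum_kk\beta(k)<\infty$ implies (H.3), Theorem 1.1 contains Theorem 1.1 of [7].

*Remark 1.3.* For symmetric $g$ we have $B_1=B_2$, so $W'(f,t)=(1-2t)\langle f,B_1(t)-tB_1(1)\rangle$. This disagrees with Theorem 1.3 and Remark 1.4 in the arXiv version of [7], according to which $W'$ would then have the law of $W$. We do not use those statements.

The second main result says that (H.2) and (H.3) are the weakest possible conditions on the entropy and on the mixing rate, even for classes of sets.

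**Theorem 1.4.**

1. *Let $h\colon(0,1]\to[0,\infty)$ be non-increasing, with $\limsup_{\varepsilon\to0}\varepsilon^2h(\varepsilon)>0$. Let the $X_i$ be independent and uniform on $[0,1]$, let $g(x,y)=x-y$, and let $\lambda$ be Lebesgue measure on $[-1,1]$. There is a countable class $\mathcal F$ of indicators such that $\log N(\varepsilon)\le h(\varepsilon)$ for all small $\varepsilon$, but $e_n$ does not converge to $W$ in $\ell^\infty(\mathcal F\times[0,1])$.*

2. *Let $(b_k)$ be positive and non-increasing, with $\sum_k\sqrt{b_k/k}=\infty$. There are a strictly stationary sequence with $\beta(k)\le b_k$ and $\sum_k\beta(k)<\infty$, a kernel satisfying (H.1) with Lebesgue measure on $[0,2]$, and a countable class $\mathcal F$ of indicators satisfying (H.2), such that $\sup_{f\in\mathcal F}|e_n(f,1/2)|\to\infty$ in probability along a subsequence.*

Here are classes that satisfy (H.2) in the setting of Remark 1.2. That setting includes $g(x,y)=x-y$ for data in $\mathbb R^d$ with a bounded density. The entropy bounds, and the Donsker properties for the uniform law, can be found in [9].

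1. Closed convex sets have entropy $O(\varepsilon^{-(d-1)/2})$ for $d\ge2$. They are covered for $d\le4$, although they are Donsker only for $d\le2$.
2. Closed lower layers in the plane have entropy $O(\varepsilon^{-1})$. They are covered, although they are not Donsker.
3. Subgraphs of functions in a $C^\alpha$ ball have entropy $O(\varepsilon^{-(d-1)/\alpha})$. They are covered for $\alpha>(d-1)/2$, whereas the Donsker property requires $\alpha>d-1$.

### 1.2. Application

Particular classes can do better than their entropy suggests. Our method gives the exact threshold in two classical scales. All functions below are extended by zero outside $K=(-R,R]^d$.

For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the functions $f\colon K\to[0,1]$ with $|f(s)-f(s')|\le|s-s'|^\alpha$.

For $d=1$ and $1<q<\infty$, let $\mathcal V_q$ consist of the step functions $\sum_ic_i\mathbf 1_{(s_{i-1},s_i]}$ with $-R\le s_0<\dots<s_m\le R$, $c_i\ge0$ and $\sum_ic_i^{q/(q-1)}\le1$. By duality, $\sup_{f\in\mathcal V_q}|e_n(f,t)|$ is within a factor $2$ of the $q$-variation seminorm of $s\mapsto e_n(\mathbf 1_{(-\infty,s]},t)$ on $[-R,R]$. Convergence over $\mathcal V_q$ thus means that the process of [7] converges in $q$-variation, uniformly in $t$.

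**Theorem 1.5.** *Assume (H.3). Suppose that $g(x,X_1)$ and $g(X_1,x)$ have Lebesgue densities bounded uniformly in $x$, and that $\theta(K)>0$. The conclusion of Theorem 1.1 holds for $\mathcal F=\mathcal H_\alpha$ if and only if $\alpha>d/4$. It holds for $\mathcal F=\mathcal V_q$ if and only if $q>4/3$.*

For the ordinary uniform empirical process, the thresholds are $\alpha>d/2$ and $q>2$.

Let $\theta_{n,k}$ be the empirical law of the $g(X_i,X_j)$ with $1\le i\le k<j\le n$, and let $\theta_n$ be that of all $g(X_i,X_j)$ with $1\le i<j\le n$. Write $d_1$ for the Wasserstein distance of order one.

**Corollary 1.6.** *Under the conditions of Theorem 1.1, $\sup_{f,t}|e'_n(f,t)|\to\sup_{f,t}|W'(f,t)|$ in distribution. Under those of Theorem 1.5, if $d\le3$ and $g$ takes its values in $K$, then*
$$
\max_{1\le k<n}\frac{k(n-k)}{n^{3/2}}\,d_1(\theta_{n,k},\theta_n)\to\sup_{0\le t\le1}\ \sup_{f\ 1\text{-Lipschitz}}|W'(f,t)|\quad\text{in distribution.}
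$$

## 2. Proof

The proof of Theorem 1.1 has four steps.

1. We split the process into a linear part and a degenerate part.
2. We treat the linear part as a partial sum process in $L^2(\lambda)$. This needs no entropy condition.
3. We prove a maximal inequality for bilinear forms in independent random measures. Each bracket defines a random matrix. Along the chain of brackets, we delete the rows and columns whose sums become too large.
4. We decompose the empirical measure of the mixing sequence, scale by scale, into sums of independent random measures, and we apply step 3.

Step 3 combines the adaptive truncation used by Ossiander [18] with the deletion of vertices of high degree used for random graphs by Feige and Ofek [10]. Step 4 iterates Goldstein's maximal coupling [15], which Rio [19] has applied to ordinary empirical processes. The results we quote are stated in Appendix A.

The letter $C$ denotes constants that may depend only on $\mathcal F$, $\lambda$ and the mixing coefficients. By bounded convergence, suprema over $\mathcal F$ may be taken over a countable subclass. By Cauchy condensation, (H.3) is equivalent to
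$$
\sum_{j\ge0}\sqrt{2^j\beta(2^j)}<\infty. \tag{2.1}
$$
In particular, it implies $\sum_k\beta(k)<\infty$.

### 2.1. Proof of Theorem 1.1

#### 2.1.1. Hoeffding's decomposition

For finite signed measures $\xi,\zeta$ on $\mathbb X$, let $|\xi|$ be the total variation norm, and put
$$
[\xi,\zeta]_f:=\iint f(g(x,y))\,\xi(dx)\zeta(dy),\qquad \|[\xi,\zeta]\|:=\sup_{f\in\mathcal F}|[\xi,\zeta]_f|\le|\xi|\,|\zeta| .
$$
With $h_{3,f}(x,y):=[\delta_x-\mu,\delta_y-\mu]_f$, we have
$$
f(g(x,y))=\theta(f)+h_{1,f}(x)+h_{2,f}(y)+h_{3,f}(x,y). \tag{2.2}
$$
For $i<j$ we have $|\mathbb Ef(g(X_i,X_j))-\theta(f)|\le\beta(j-i)$. Hence, whenever $\sum_k\beta(k)<\infty$,
$$
e_n(f,t)=n^{-3/2}\sum_{1\le i\le[nt]<j\le n}\big(f(g(X_i,X_j))-\theta(f)\big)+O(n^{-1/2}), \tag{2.3}
$$
uniformly in $f$ and $t$.

The contributions of $h_{3,f}$ to $e_n$ and to $e_n'$ have expected suprema at most $Cn^{-3/2}M_n$, where
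$$
M_n:=\mathbb E\max_{I,I'}\ \sup_{f\in\mathcal F}\Big|\sum_{i\in I,\ j\in I',\ i<j}h_{3,f}(X_i,X_j)\Big|
$$
and $I,I'$ range over the subintervals of $\{1,\dots,n\}$. It therefore suffices to identify the limits of the linear parts and to show that $M_n=o(n^{3/2})$.

#### 2.1.2. Convergence of the linear part

Let $\varphi_1(x)$ and $\varphi_2(x)$ be the densities of $g(x,X_1)$ and $g(X_1,x)$ with respect to $\lambda$. By (H.1) they are bounded by $1$, so they lie in the unit ball of the separable space $L^2(\lambda)$. The maps $\varphi_1,\varphi_2$ are weakly measurable by Fubini's theorem, hence Borel. Moreover,
$$h_{a,f}(x)=\langle f,\varphi_a(x)-\mathbb E\varphi_a(X_1)\rangle,\qquad a=1,2.$$
By Theorem A.1, the processes
$$
B_{a,n}(t):=n^{-1/2}\sum_{i=1}^{[nt]}\big(\varphi_a(X_i)-\mathbb E\varphi_a(X_i)\big),\qquad a=1,2,
$$
converge jointly to $(B_1,B_2)$ for the uniform norm.

Up to uniform errors of order $n^{-1/2}$, the linear part of $e_n(f,t)$ is
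$$\big\langle f,\,(1-t)B_{1,n}(t)+t(B_{2,n}(1)-B_{2,n}(t))\big\rangle,$$
and $n^{-3/2}\sum_{i<j}(h_{1,f}(X_i)+h_{2,f}(X_j))$ is
$$\int_0^1\big\langle f,\,B_{1,n}(s)+B_{2,n}(1)-B_{2,n}(s)\big\rangle\,ds.$$
In $e'_n$, the second expression is subtracted from the first with the factor $[nt](n-[nt])/\binom n2$, which tends uniformly to $2t(1-t)$. Since $\mathcal F$ is bounded in $L^2(\lambda)$, the continuous mapping theorem gives the limits $W$ and $W'$.

#### 2.1.3. A maximal inequality for independent random measures

A *piece* is a random non-negative measure $\xi$ on $\mathbb X$ with finite support, such that $|\xi|\le1$ and $\mathbb E\xi\le\mu$ as measures.

Let $\xi_1,\dots,\xi_u,\zeta_1,\dots,\zeta_v$ be independent pieces. Let $\sigma\in\{\pm1\}^u$ and $\tau\in\{\pm1\}^v$ consist of independent fair signs, independent of the pieces. Define
$$
A(f):=\big([\xi_a,\zeta_b]_f\big)_{a\le u,\,b\le v},\qquad S(f):=\sigma^{\top}A(f)\,\tau .
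$$
The entries of $A(f)$ are linear and monotone in $f$. They lie in $[0,1]$ when $0\le f\le1$.

For $1\le u\le v$ and $0\le p\le1$, let $\Gamma(u,v,p)$ be the supremum of $\mathbb E\sup_{f\in\mathcal F}|S(f)|$ over all such families with $\mathbb E|\xi_a|\le p$ for every $a$. In this supremum we also allow $g$ to be replaced by its transpose $(x,y)\mapsto g(y,x)$, which satisfies (H.1) as well.

**Proposition 2.1.** *Under (H.1) and (H.2),*
$$
\Gamma(u,v,p)\le C\sqrt p\;u^{5/8}v^{7/8},\qquad\text{and}\qquad\max_{u\le v}\Gamma(u,v,1)=o(v^{3/2})\ \text{ as } v\to\infty. \tag{2.4}
$$

The key point is that only few rows can have a large sum, even though the row sums are dependent. The next lemma does not require $u\le v$.

**Lemma 2.2.** *Assume (H.1). Let $0\le f\le1$, $\lambda(f)\le\varepsilon$ and $z\ge1/\varepsilon$. With probability at least $1-2e^{-z}$, at most $z(1+14u/v)$ rows of $A(f)$ have a sum larger than $8v\varepsilon$.*

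*Proof.* Put $w_b(x):=[\delta_x,\zeta_b]_f\in[0,1]$ and $D:=\sum_bw_b$. The two halves of (H.1) give
$$
\mathbb Ew_b(x)\le\varepsilon\ \text{ for every }x,\qquad\int w_b\,d\mu\le\varepsilon\ \text{ almost surely}.
$$
By the first bound and Proposition A.3,
$$\mathbb E(D(x)-2v\varepsilon)_+\le\mathbb Ee^{D(x)-2v\varepsilon}\le1.$$
Let
$$
V:=\sup\Big\{\int\psi D\,d\mu:\ 0\le\psi\le1,\ \int\psi\,d\mu\le z/v\Big\}.
$$
Since $L^1(\mu)$ is separable, this is a countable supremum. We have $V\le2\varepsilon z+\int(D-2v\varepsilon)_+\,d\mu$, so $\mathbb EV\le2\varepsilon z+1\le3\varepsilon z$. By the second bound, $V/\varepsilon$ is a supremum of sums of independent $[0,1]$-valued variables. Proposition A.3 therefore gives $\mathbb P\{V>7\varepsilon z\}\le e^{-z}$.

Now fix $(\zeta_b)$ such that $V\le7\varepsilon z$, and let $U:=\{D>7v\varepsilon\}$. If $\mu(U)>z/v$, the function $\psi=z(v\mu(U))^{-1}\mathbf 1_U$ would give $V>7\varepsilon z$. Thus $\mu(U)\le z/v$, and so
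$$\int_UD\,d\mu\le V\le7\varepsilon z.$$

The sum of row $a$ is $\int D\,d\xi_a\le7v\varepsilon+\int_UD\,d\xi_a$. By Markov's inequality and $\mathbb E\xi_a\le\mu$, it exceeds $8v\varepsilon$ with conditional probability at most $7z/v$. The rows are conditionally independent. By Proposition A.3, the number of such rows exceeds $14zu/v+z$ with conditional probability at most $e^{-z}$. $\square$

*Proof of Proposition 2.1.* For each $k\ge1$, cover $\mathcal F$ by $N(2^{-k})$ brackets of size $2^{-k}$ with values in $[0,1]$, and assign to each $f$ one bracket containing it. Let $[l_kf,\ l_kf+\Delta_kf]$ be the intersection of the brackets assigned to $f$ at levels $1,\dots,k$. Put $l_0f=0$ and $\Delta_0f=1$.

Then $l_kf$ increases with $k$, $\Delta_kf$ decreases with $k$, and $\lambda(\Delta_kf)\le2^{-k}$ for $k\ge1$. As $f$ varies, the sequence $(l_jf,\Delta_jf)_{j\le k}$ takes at most $e^{H_k}$ values, where
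$$
H_k:=2^k+\sum_{j=1}^k\log N(2^{-j})=o(4^k).
$$

We claim that for all integers $0\le\ell\le m$,
$$
\Gamma(u,v,p)\le C\Big(puv\,2^{-m}+v\sum_{k=1}^{\ell}2^{-k}H_k+\sqrt{uv}\;2^{-\ell}\sum_{k=\ell+1}^mH_k\Big). \tag{2.5}
$$
For $m=0$ this follows from $|S(f)|\le v\sum_a|\xi_a|$. Assume from now on that $m\ge1$.

Given $f$, call a row *heavy at level $k$* if its sum in $A(\Delta_kf)$ exceeds $8v2^{-k}$. Call a column heavy at level $k$ if its sum in $A(\Delta_kf)$ exceeds $8u2^{-k}$. Nothing is heavy at level $0$.

Let $G_k=G_k(f)$ be the set of pairs $(a,b)$ such that neither row $a$ nor column $b$ is heavy at any level $j\le\min(k,\ell)$. Multiplying entrywise by indicators and telescoping, we get
$$
A(f)=\sum_{k=1}^m\mathbf 1_{G_{k-1}}A(l_kf-l_{k-1}f)+\sum_{k=1}^{\ell}\mathbf 1_{G_{k-1}\setminus G_k}A(f-l_kf)+\mathbf 1_{G_m}A(f-l_mf). \tag{2.6}
$$
We bound the contribution of each part to $\mathbb E\sup_f|S(f)|$.

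*The first sum.* Fix $k$ and put $\eta=2^{-\min(k,\ell)}$. Given the pieces, the $k$-th matrix takes at most $e^{H_k}$ values as $f$ varies. Since $0\le l_kf-l_{k-1}f\le\Delta_{\min(k-1,\ell)}f$, its row sums are at most $16v\eta$ and its column sums are at most $16u\eta$.

By Schur's test, its operator norm is at most $16\eta\sqrt{uv}$. Its entries lie in $[0,1]$, so its squared Hilbert–Schmidt norm is at most $16uv\eta$. As $\eta H_k\ge1$, Proposition A.4 bounds its contribution by $C\sqrt{uv}\,\eta H_k$. These terms are accounted for in (2.5), because $\sqrt{uv}\le v$.

*The second sum.* A pair in $G_{k-1}\setminus G_k$ lies in a row or a column that is heavy at level $k$ but not at level $k-1$. Also $0\le f-l_kf\le\Delta_{k-1}f$. The entries of the $k$-th matrix therefore add up to at most
$$16\cdot2^{-k}\big(v\,N_{\rm row}+u\,N_{\rm col}\big),$$
where $N_{\rm row}$ and $N_{\rm col}$ count the rows and columns that are heavy at level $k$.

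Apply Lemma 2.2 and its transpose to each possible $\Delta_kf$, with $\varepsilon=2^{-k}$ and $z=H_k+s$, $s\ge0$. A union bound gives
$$
\mathbb P\Big\{\max_f\,(vN_{\rm row}+uN_{\rm col})>15(u+v)(H_k+s)\Big\}\le4e^{-s}.
$$
The contribution of the $k$-th matrix is thus at most $Cv2^{-k}H_k$.

*The last term.* Let $c_b(f)$ be the sum of column $b$ of $A(\Delta_mf)$. If column $b$ meets $G_m$, then $c_b(f)\le8u2^{-\ell}$. Hence the entries of the last matrix add up to at most
$$Z(f):=\sum_b\min\big(c_b(f),\,8u2^{-\ell}\big).$$
Given $(\xi_a)$, the summands are independent, with means at most $2^{-m}\sum_a|\xi_a|$. There are at most $e^{H_m}$ distinct variables $Z(f)$. Proposition A.3 and Jensen's inequality give
$$
\mathbb E\big[\max_fZ(f)\,\big|\,(\xi_a)\big]\le2v2^{-m}\sum_a|\xi_a|+8u2^{-\ell}H_m .
$$
The first term has expectation at most $2puv2^{-m}$. The second is absorbed by the term $k=m$ of (2.5). This proves (2.5).

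It remains to choose $\ell$ and $m$. We may assume $p>0$. Put
$$\Lambda=\sqrt p\,u^{5/8}v^{7/8},\qquad x=\Lambda/v,\qquad y=puv/\Lambda.$$
Then $x\le y$, because $u\le v$. Take $\ell=\max(0,\lfloor\log_2x\rfloor)$ and $m=\max(0,\lfloor\log_2y\rfloor)$, and use $H_k\le C4^k$.

The first term of (2.5) is at most $2\Lambda$. The second vanishes or is at most $Cvx=C\Lambda$. The third vanishes or is at most
$$C\sqrt{uv}\,y^2/x=Cp^2u^{5/2}v^{7/2}\Lambda^{-3}=C\Lambda.$$
This proves the first part of (2.4).

For the second part, fix $L\ge1$ and take $\ell=m=\lceil\log_2(L\sqrt v)\rceil$. Since $\sum_{k\le m}2^{-k}H_k=o(2^m)$, we get
$$\limsup_{v\to\infty}v^{-3/2}\max_{u\le v}\Gamma(u,v,1)\le C/L.$$
Now let $L\to\infty$. $\square$

#### 2.1.4. Negligibility of the degenerate part

**Proposition 2.3.** *If (2.4) and (H.3) hold, then $M_n=o(n^{3/2})$.*

We first compare the empirical measure with sums of independent pieces. For an interval $I$, write $T_I:=\sum_{i\in I}(\delta_{X_i}-\mu)$. Put $p_0:=1$ and $p_j:=\beta(2^{j-1})$ for $j\ge1$. For $n=2^J$, let $\iota$ range over the triple $(0,0,+)$ and the triples $(r,j,\pm)$ with $1\le j\le r\le J$.

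**Lemma 2.4.** *Assume (H.3) and let $n=2^J$. For each $\iota=(r,j,\pm)$ there are $n2^{-r}$ independent pieces $\xi_a^\iota$ with $\mathbb E|\xi^\iota_a|\le p_j$ and the following property. Put $\Sigma_\iota=\sum_a\sigma_a\xi_a^\iota$, with independent fair signs $\sigma_a$. Let $\|\nu\|_*=\sup_\phi|\int\phi\,d\nu|$, where $\phi$ ranges over any countable family of Borel functions bounded by $B$. Then*
$$
\mathbb E\max_{I\subset\{1,\dots,n\}}\|T_I\|_*\le8\sum_\iota2^j\,\mathbb E\|\Sigma_\iota\|_*+B\rho_n ,
$$
*where $\rho_n=o(\sqrt n)$ depends only on $n$ and the mixing coefficients.*

*Proof.* We construct sequences $X^{(J)},\dots,X^{(0)}$ of length $n$. The sequence $X^{(r)}$ will consist of $n2^{-r}$ independent blocks, each distributed as $(X_1,\dots,X_{2^r})$.

Start with $X^{(J)}=(X_1,\dots,X_n)$. To pass from $X^{(r)}$ to $X^{(r-1)}$, apply Theorem A.2 independently in each block. The first half of block $a$ is kept, and its second half is replaced by a copy independent of the first half. Only the first $\kappa_a^{(r)}\le2^{r-1}$ entries of the second half can change, and $\mathbb P\{\kappa^{(r)}_a\ge k\}\le\beta(k)$. The final sequence $X^{(0)}$ is independent, and we set $\xi_a^{(0,0,+)}:=\delta_{X_a^{(0)}}$.

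Let $\gamma_a^{r,+}$ and $\gamma_a^{r,-}$ be the sums of the Dirac masses at those $\kappa_a^{(r)}$ entries, before and after the replacement. For fixed $r$, the differences
$$\gamma_a^{r,+}-\gamma_a^{r,-}=\sum_{i\in\text{block }a}\big(\delta_{X_i^{(r)}}-\delta_{X_i^{(r-1)}}\big)$$
are independent and centered. Define
$$
\xi_a^{(r,j,\pm)}:=2^{-j}\gamma_a^{r,\pm}\,\mathbf 1\{2^{j-1}\le\kappa_a^{(r)}<2^j\},\qquad\text{so that}\quad\gamma_a^{r,\pm}=\sum_{j=1}^r2^j\xi_a^{(r,j,\pm)} .
$$
The measure $\xi_a^{(r,j,\pm)}$ is dominated by $2^{-j}$ times the sum of the Dirac masses at the first $\min(2^j,2^{r-1})$ entries of the second half. Each of these entries has law $\mu$. Hence $\xi_a^{(r,j,\pm)}$ is a piece, and its expected mass is at most $p_j$.

Now write
$$
T_{\{1,\dots,k\}}=\sum_{i\le k}\big(\delta_{X_i^{(0)}}-\mu\big)+\sum_{r=1}^J\sum_{i\le k}\big(\delta_{X_i^{(r)}}-\delta_{X_i^{(r-1)}}\big).
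$$
The $r$-th inner sum is a partial sum of the $\gamma_a^{r,+}-\gamma_a^{r,-}$, plus the contribution of one incomplete block. That contribution has total variation at most $2\max_a\kappa_a^{(r)}$.

Every $T_I$ is a difference of two initial sums. Applying Proposition A.5 for each $r$ separately, we obtain the stated inequality with the error term $4B\sum_r\mathbb E\max_a\kappa_a^{(r)}$. A union bound shows that this is at most $B\rho_n$, where
$$
\rho_n:=4\sum_{k\ge1}\ \sum_{r:\,2^r\ge2k}\min\big(1,\,n2^{-r}\beta(k)\big).
$$
After division by $\sqrt n$, each summand tends to $0$ and is at most $\sqrt{2^{-r}\beta(k)}$. These bounds add up to at most $C\sum_k\sqrt{\beta(k)/k}$. Dominated convergence gives $\rho_n=o(\sqrt n)$. $\square$

*Proof of Proposition 2.3.* Let $n=2^J$. We first treat two independent samples. Let $T'_{I'}$ and $\Sigma'_{\iota'}$ be built from an independent copy of the sequence, and put
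$$Q_n:=\mathbb E\max_{I,I'\subset\{1,\dots,n\}}\|[T_I,T'_{I'}]\|.$$

Apply Lemma 2.4 conditionally on the second sample, with $\|\nu\|_*=\max_{I'}\|[\nu,T'_{I'}]\|$ and $B=2n$. Then apply it to the second sample conditionally on $\Sigma_\iota$, with $\|\nu\|_*=\|[\Sigma_\iota,\nu]\|$ and $B=|\Sigma_\iota|$. Since
$$\sum_\iota2^j\,\mathbb E|\Sigma_\iota|\le2n\sum_{0\le j\le r}2^{j-r}p_j\le Cn,$$
we obtain
$$
Q_n\le64\sum_{\iota,\iota'}2^{j+j'}\,\mathbb E\|[\Sigma_\iota,\Sigma'_{\iota'}]\|+Cn\rho_n .
$$

If $r'\le r$, the expectation is at most $\Gamma(n2^{-r},n2^{-r'},p_j)$. The case $r'>r$ is the same with the transposed kernel. Summing over $j'\le r'$, we find
$$
n^{-3/2}Q_n\le C\sum_{r=0}^J\sum_{j=0}^r\sum_{r'=0}^r2^{j+r'}\,n^{-3/2}\,\Gamma(n2^{-r},n2^{-r'},p_j)+o(1).
$$
By (2.4), each term tends to $0$ and is at most $C\sqrt{p_j}\,2^{j}2^{-5r/8}2^{r'/8}$. Summing these bounds over $r'\le r$, and then over $r\ge j$, leaves $C\sum_j\sqrt{2^jp_j}$. This is finite by (2.1). By dominated convergence, $Q_n=o(n^{3/2})$.

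We return to a single sequence. In the definition of $M_{2n}$, separate the pairs with $j\le n$, the pairs with $i>n$, and the pairs with $i\le n<j$. For the last group, use Theorem A.2 to replace $(X_{n+1},\dots,X_{2n})$ by a copy independent of $(X_1,\dots,X_n)$. This changes each sum by at most $4n\kappa$. Therefore
$$
M_{2n}\le2M_n+Q_n+4n\sum_k\beta(k).
$$
The numbers $m_J:=2^{-3J/2}M_{2^J}$ thus satisfy $m_{J+1}\le2^{-1/2}m_J+o(1)$, so $m_J\to0$. Since $M_n$ is non-decreasing in $n$, the proposition follows. $\square$

Sections 2.1.1 and 2.1.2, together with Propositions 2.1 and 2.3, prove Theorem 1.1.

### 2.2. Proof of Theorem 1.4

#### 2.2.1. Functions that avoid all the data

Suppose that $\sum_k\beta(k)<\infty$ and that $n$ is even. If $f$ vanishes at every $g(X_i,X_j)$ with $1\le i\le n/2<j\le n$, then (2.3) gives
$$
|e_n(f,1/2)|\ge\tfrac14\sqrt n\,\theta(f)-Cn^{-1/2}. \tag{2.7}
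$$

On the other hand, $|W(f,1/2)|$ is at most a finite random multiple of $\lambda(f)^{1/2}$. By the portmanteau theorem, convergence of $e_n$ to $W$ in $\ell^\infty(\mathcal F\times[0,1])$ therefore implies that, for every sequence $\delta_n\to0$,
$$
\sup\{|e_n(f,1/2)|:f\in\mathcal F,\ \lambda(f)\le\delta_n\}\to0\quad\text{in outer probability.} \tag{2.8}
$$

For integers $D,q\ge1$, define
$$
E(D,q):=\{s\in[0,1/D):\operatorname{dist}(qDs,\mathbb Z)>1/4\}.
$$
This set has Lebesgue measure $1/(2D)$.

**Lemma 2.5.** *For every $D$ and all real $z_1,\dots,z_N$, there is $q\le8^N$ such that no point of $E(D,q)$ is congruent modulo $1$ to a difference $z_i-z_j$.*

*Proof.* Dirichlet's simultaneous approximation theorem gives $1\le q\le8^N$ with $\operatorname{dist}(qDz_i,\mathbb Z)\le1/8$ for all $i$. Then $\operatorname{dist}(qD(z_i-z_j),\mathbb Z)\le1/4$ for all $i,j$. $\square$

#### 2.2.2. Optimality of the entropy condition

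Since $h$ is non-increasing, there are $c>0$ and integers $2\le D_1<D_2<\cdots$ with $h(1/D_\ell)\ge cD_\ell^2$. Passing to a subsequence, we may assume that the integers $n_\ell:=2\lfloor cD_\ell^2/6\rfloor$ are positive and strictly increasing. Let $\mathcal F$ consist of the indicators of the sets $E(D_\ell,q)$ with $\ell\ge1$ and $q\le8^{n_\ell}$.

Let $1/D_{\ell+1}\le\varepsilon<1/D_\ell$. All sets with index larger than $\ell$ lie in $[0,\varepsilon)$, so one bracket covers them. Hence
$$N(\varepsilon)\le1+\sum_{i\le\ell}8^{n_i}\le e^{3n_\ell}\le e^{h(\varepsilon)}.$$

By Lemma 2.5, one of the sets $E(D_\ell,q)$ in the class contains no $X_i-X_j$ with $1\le i,j\le n_\ell$. The density of $\theta$ is at least $1/2$ on $[0,1/2]$, so this set has $\theta$-measure at least $1/(4D_\ell)$. The ratio $\sqrt{n_\ell}/D_\ell$ has a positive limit, while $\lambda(E(D_\ell,q))\to0$. Thus (2.7) contradicts (2.8), which proves part 1.

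#### 2.2.3. Optimality of the mixing condition

The sequence will contain constant runs of many different lengths. Long runs produce few distinct values, so their differences can be avoided at a small cost in entropy. The gains from the different lengths add up.

*The weights.* If $\inf_kb_k=c>0$, replace $b_k$ by $c/k$. We may thus assume $b_k\to0$. We claim that there are an infinite set $\mathcal J$ of positive integers and positive non-increasing weights $(\pi_j)_{j\in\mathcal J}$ such that
$$
2\sum_{j:\,2^j>k}\pi_j\le b_k\quad(k\ge1),\qquad\sum_j2^j\pi_j\le\frac14,\qquad\sum_j\sqrt{2^j\pi_j}=\infty . \tag{2.9}
$$

Start with $\pi_j=(b_{2^j}-b_{2^{j+1}})/2$ for all $j\ge1$. The first property then holds. The third follows from $\sqrt{b_{2^j}}\le\sum_{i\ge j}\sqrt{2\pi_i}$ and $\sum_j\sqrt{2^jb_{2^j}}=\infty$.

Next, group the terms $\sqrt{2^j\pi_j}$ into consecutive finite blocks with sums at least $1$. Scale the $m$-th block down so that its sum is $1/(3m)$. This gives the second property and keeps the other two.

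Finally, keep only the set $\mathcal J$ of those $j$ for which $\pi_j\ge\pi_i$ for all $i>j$. Every $j$ satisfies $\pi_j\le\pi_{j'}$, where $j'$ is the first element of $\mathcal J$ with $j'\ge j$. Thus $\sqrt{2^j\pi_j}\le2^{(j-j')/2}\sqrt{2^{j'}\pi_{j'}}$, and the series restricted to $\mathcal J$ still diverges.

*The sequence.* Let $L_i,Z_i$, $i\in\mathbb Z$, be independent. Each $Z_i$ is uniform on $[0,1)$. We take $\mathbb P\{L_i=j\}=2^{-j}\pi_j$ for $j\in\mathcal J$, and $L_i=0$ otherwise.

Say that $i$ *covers* $k$ if $i\le k<i+2^{L_i}$. Every $k$ covers itself, and the expected number of $i<k$ covering $k$ is at most $\sum_j\pi_j\le1/2$. Let $i(k)$ be the smallest index covering $k$, and put $\mu_j:=\mathbb P\{L_{i(k)}=j\}$. Summing over the $2^j$ possible positions of $i(k)$ gives
$$\pi_j/2\le\mu_j\le\pi_j\qquad(j\in\mathcal J).$$

Partition $[0,1)$ into intervals $I_j=[c_j,c_j+\mu_j)$, $j\in\mathcal J\cup\{0\}$, and put
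$$
\Phi(j,z):=c_j+\mu_jz,\qquad X_k:=\Phi\big(L_{i(k)},Z_{i(k)}\big).
$$
This sequence is strictly stationary, with uniform marginal law on $[0,1)$.

Repeating the construction with the indices $i\ge1$ only gives a sequence independent of $(X_m)_{m\le0}$. It coincides with $(X_m)$ at all times $m\ge k$ unless some $i\le0$ covers $k$. That event has probability at most $\sum_{2^j>k}\pi_j$, and $\beta(k)$ is at most twice its probability. By (2.9), $\beta(k)\le b_k$ and $\sum_k\beta(k)<\infty$.

*The kernel.* Writing $\{\cdot\}$ for the fractional part, define
$$
g\big(\Phi(j,z),\Phi(j',z')\big):=\begin{cases}\Phi(j,\{z-z'\})&\text{if }j=j',\\ 1+\{z-z'\}&\text{otherwise.}\end{cases}
$$
For $x\in I_j$, both $g(x,X_1)$ and $g(X_1,x)$ have density $1$ on $I_j$ and $1-\mu_j$ on $[1,2)$. Thus (H.1) holds with Lebesgue measure on $[0,2]$. The measure $\theta$ has density $\mu_j$ on $I_j$.

*The class.* For $\ell\ge1$, choose a finite set $\mathcal J_\ell\subset\mathcal J$ with $\sum_{j\in\mathcal J_\ell}\sqrt{2^j\pi_j}\ge\ell^2$. For an even integer $n=n_\ell$ and $j\in\mathcal J_\ell$, put
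$$
N_j:=\lceil2n2^{-j}\pi_j\rceil,\qquad\eta_j:=\ell^{-1}(2n2^{-j}\pi_j)^{-1/2},\qquad D_j:=\lceil\mu_j/\eta_j\rceil .
$$
Take $n_\ell>n_{\ell-1}$ so large that
$$
N_j\le2(\ell\eta_j)^{-2},\qquad\eta_j/2\le\mu_j/D_j\le\eta_j,\qquad\sum_{j\in\mathcal J_\ell}\eta_j\le2^{-\ell}.
$$

The number of distinct values of $X_1,\dots,X_n$ in $I_j$ is at most $\#\{i\in(-2^j,n]:L_i=j\}$. By the law of large numbers, we may also take $n_\ell$ so large that, with probability at least $1-1/\ell$, this number is at most $N_j$ for every $j\in\mathcal J_\ell$.

Let $\mathcal C_\ell$ consist of the sets
$$
\bigcup_{j\in\mathcal J_\ell}\Phi\big(j,E(D_j,q_j)\big),\qquad1\le q_j\le8^{N_j},
$$
and let $\mathcal F$ consist of the indicators of the sets in $\bigcup_\ell\mathcal C_\ell$.

*Divergence.* Every set in $\mathcal C_\ell$ has $\theta$-measure
$$
\sum_{j\in\mathcal J_\ell}\frac{\mu_j^2}{2D_j}\ \ge\ \frac18\sum_{j\in\mathcal J_\ell}\pi_j\eta_j\ \ge\ \frac{\ell}{8\sqrt{2n_\ell}} .
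$$
Apply Lemma 2.5 for each $j\in\mathcal J_\ell$. With probability at least $1-1/\ell$, one of these sets contains none of the values $g(X_i,X_{i'})$ with $1\le i,i'\le n_\ell$. By (2.7), $\sup_f|e_{n_\ell}(f,1/2)|\to\infty$ in probability.

*The entropy.* Let $N^{(\ell)}(\varepsilon)$ be the bracketing number of $\mathcal C_\ell$. Since $(\pi_j)$ is non-increasing, $\eta_j$ grows by a factor at least $\sqrt2$ from one element of $\mathcal J_\ell$ to the next.

Bracket each component with $\eta_j\le\varepsilon/4$ between $\emptyset$ and $\Phi(j,[0,1/D_j))$. The total size is at most $\frac\varepsilon4(1-2^{-1/2})^{-1}\le\varepsilon$. Listing all choices for the other components gives
$$
\log N^{(\ell)}(\varepsilon)\le\log8\sum_{j\in\mathcal J_\ell:\ \eta_j>\varepsilon/4}N_j\le\frac{64\log8}{\ell^2\varepsilon^2}.
$$
Each $\mathcal C_\ell$ is finite, so $\varepsilon^2\sup_\ell\log N^{(\ell)}(\varepsilon)\to0$.

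All sets of all the classes $\mathcal C_\ell$ with $\ell>m$ lie in one set of measure at most $2^{-m}$. Therefore
$$N(\varepsilon)\le1+\lceil\log_2(1/\varepsilon)\rceil\sup_\ell N^{(\ell)}(\varepsilon),$$
and (H.2) holds. This proves part 2. $\square$

### 2.3. Proof of Theorem 1.5

Put $r=d/\alpha$ for $\mathcal H_\alpha$, and $r=q/(q-1)$ for $\mathcal V_q$. In both cases we must show that convergence holds if and only if $r<4$. We truncate $g$ as in Remark 1.2.

#### 2.3.1. Convergence for $r<4$

Let $\mathcal D_k$ be the partition of $K$ into $2^{kd}$ congruent half-open cubes. Let $\omega_Q(f)$ be the oscillation of $f$ on a cube $Q$. Then
$$
\sum_{Q\in\mathcal D_k}\omega_Q(f)^r\le C\qquad\text{for all }k\ge0,\ f\in\mathcal F. \tag{2.10}
$$
For $\mathcal H_\alpha$ this is immediate. For $\mathcal V_q$, a non-zero $\omega_Q(f)$ is at most the height of some step that meets $Q$ without containing it. Each step does so for at most two members of $\mathcal D_k$, which gives (2.10). Since $\omega_Q\le1$, we may increase $r$ in (2.10), and so assume $2<r<4$.

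By Sections 2.1.1 and 2.1.2 and Proposition 2.3, it suffices to check (2.4).

Let $f_k$ be equal to $\inf_Qf$ on each $Q\in\mathcal D_k$, and put $f_{-1}=0$. By (2.10) and Hölder's inequality, the values of $f_k-f_{k-1}$ on the cubes of $\mathcal D_k$ form a vector of Euclidean norm at most $C2^{kd(1/2-1/r)}$. The same bound holds for $(\omega_Q(f))_{Q\in\mathcal D_k}$.

Put $Y_Q:=\sum_{a,b}A(\mathbf 1_Q)_{ab}$. Since $0\le f-f_m\le\omega_Q(f)$ on each $Q\in\mathcal D_m$, the Cauchy–Schwarz inequality gives
$$
\sup_f|S(f)|\le C\sum_{k=0}^m2^{kd(\frac12-\frac1r)}\Big(\sum_{Q\in\mathcal D_k}S(\mathbf 1_Q)^2\Big)^{1/2}+C2^{md(\frac12-\frac1r)}\Big(\sum_{Q\in\mathcal D_m}Y_Q^2\Big)^{1/2}.
$$

Integrating over the signs, we get
$$\mathbb E\sum_{Q\in\mathcal D_k}S(\mathbf 1_Q)^2=\mathbb E\sum_{a,b}\sum_{Q\in\mathcal D_k}A(\mathbf 1_Q)_{ab}^2\le puv.$$
If $(a',b')\ne(a,b)$, then (H.1) gives $\mathbb E[A(\mathbf 1_Q)_{a'b'}\mid\xi_a,\zeta_b]\le\lambda(Q)$. Hence
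$$\mathbb E\sum_{Q\in\mathcal D_m}Y_Q^2\le puv\,(1+Cuv2^{-md}).$$
Choosing the least $m$ with $2^{md}\ge uv$, we obtain
$$\Gamma(u,v,p)\le C\sqrt p\,(uv)^{1-1/r}.$$
Since $1-1/r<3/4$ and $u\le v$, this implies (2.4).

#### 2.3.2. Failure of convergence for $r\ge4$

Let $n$ be even, and let $P$ be the set of the at most $n^2/4$ values $g(X_i,X_j)$ with $1\le i\le n/2<j\le n$. Put
$$\delta=cn^{-2/d},\qquad U:=\{s\in K:\operatorname{dist}(s,P)\ge\delta\}.$$
The measure $\theta$ has a bounded density on $K$. We can therefore fix $c\in(0,1)$ so small that always $\theta(U)\ge\theta(K)/2$.

For $\mathcal H_\alpha$, take $f(s)=\min(\operatorname{dist}(s,P),\delta)^\alpha$ on $K$. For $\mathcal V_q$, the set $U$ is a union of at most $n^2$ intervals, and we take $f=n^{-2/r}\mathbf 1_U$, modified at their endpoints.

In both cases $f$ belongs to the class, vanishes on $P$ and is bounded by $n^{-2/r}$. Moreover, $\theta(f)\ge c'n^{-2/r}$ for a constant $c'>0$. Since $r\ge4$, (2.7) contradicts (2.8). $\square$

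### 2.4. Proof of Corollary 1.6

The first statement follows from the continuous mapping theorem.

For the second, Kantorovich duality shows that the statistic equals the supremum of $|e'_n(f,t)|$ over $t$ and over the $1$-Lipschitz functions $f$ on $K$. After subtracting its infimum and dividing by $\max(1,\operatorname{diam}K)$, such a function belongs to $\mathcal H_1$. Both $e_n'$ and $W'$ are linear in $f$ and vanish on constants. Since $1>d/4$, Theorem 1.5 applies, and the continuous mapping theorem concludes the proof. $\square$

## Appendix A. Facts on mixing sequences and independent sums

We state here the known results used in the proofs. The first is a special case of the invariance principle of Dedecker and Merlevède [5], since $\beta(k)$ dominates the strong mixing coefficient.

**Theorem A.1.** *Let $\varphi$ be a bounded Borel map from $\mathbb X$ to a separable Hilbert space, and suppose that $\sum_k\beta(k)<\infty$. Then $n^{-1/2}\sum_{i=1}^{[nt]}(\varphi(X_i)-\mathbb E\varphi(X_i))$ converges in distribution, for the uniform norm on $[0,1]$, to a Brownian motion $B$ with*
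$$\operatorname{Cov}(\langle x,B(1)\rangle,\langle y,B(1)\rangle)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\langle x,\varphi(X_0)\rangle,\langle y,\varphi(X_k)\rangle).$$

**Theorem A.2** (maximal coupling; [15], see also [19, Chapter 5]). *Let $m\ge1$. On an enlarged probability space there is a copy $(X'_{m+1},\dots,X'_{2m})$ of $(X_{m+1},\dots,X_{2m})$, independent of $(X_1,\dots,X_m)$, with the following property. The variable $\kappa:=\max\{1\le k\le m:X'_{m+k}\ne X_{m+k}\}$, with $\max\emptyset=0$, satisfies $\mathbb P\{\kappa\ge k\}\le\beta(k)$ for all $k\ge1$.*

The next statement is the exponential inequality for self-bounding functions [3, Theorem 6.12], applied to a supremum of non-negative sums.

**Proposition A.3.** *Let $T$ be countable, and let $(Y_{b,s})_{s\in T}$, $1\le b\le v$, be independent families of $[0,1]$-valued variables. Put $V=\sup_s\sum_bY_{b,s}$. Then $\mathbb Ee^V\le e^{(e-1)\mathbb EV}$. In particular, $\mathbb P\{V>2\mathbb EV+z\}\le e^{-z}$ for all $z\ge0$.*

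The Hanson–Wright inequality [20] and a union bound give the following.

**Proposition A.4.** *Let $H\ge1$, and let $\mathcal M$ be a set of at most $e^H$ real $u\times v$ matrices. Let $\sigma,\tau$ be independent vectors of independent fair signs. Then, with an absolute constant $C$,*
$$
\mathbb E\max_{M\in\mathcal M}|\sigma^\top M\tau|\le C\Big(\sqrt H\max_{M\in\mathcal M}\|M\|_{\rm HS}+H\max_{M\in\mathcal M}\|M\|_{\rm op}\Big).
$$

Finally, we combine symmetrization with Lévy's inequality [21, Section 2.3 and Appendix A.1].

**Proposition A.5.** *Let $Y_1,\dots,Y_u$ be independent random signed measures with bounded total variation, and let $\|\cdot\|_*$ be as in Lemma 2.4. Let $(\sigma_a)$ be independent fair signs, independent of $(Y_a)$. Then*
$$
\mathbb E\max_{k\le u}\Big\|\sum_{a\le k}(Y_a-\mathbb EY_a)\Big\|_*\le4\,\mathbb E\Big\|\sum_{a\le u}\sigma_aY_a\Big\|_* .
$$
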